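# Limits of Event Excitation by Potential Fields in Persistent Monitoring of a Finite Set of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient-based persistent monitoring of targets on a line. Zhou, Yu, Andersson and Cassandras add an uncertainty-weighted potential field to the cost so that unvisited targets eventually get visited. We show that their field can leave every target unvisited, and we prove two single-agent lower bounds that limit any redesign of it.

First, for every bound $W$ there is an instance, with a small sensing range, that defeats all fields of size at most $W$ that attract with slope at least $1/W$. For every long horizon $T$, each such field has a local minimizer that senses only three of the $M$ targets. Its cost is linear in $T$ and within a factor 3 of the worst feasible cost, while the optimal cost is bounded.

Second, let the field be any time-invariant, nonnegative Lipschitz one, chosen without knowledge of the inflow rates and initial uncertainties. For isolated targets, small inflow rates and an initially dominant last target, every visiting sequence that first reaches that target before $T$ carries its own local minimizer.

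## I. Introduction

Mobile agents with limited sensing range can keep track of a set of targets only by returning to them repeatedly. In the optimal control formulation of this *persistent monitoring* task [1]–[3], each target accumulates uncertainty, which agents remove when they are nearby. On a line, trajectories are described by switching points and dwell times. These are tuned by gradient descent, with gradients supplied by Infinitesimal Perturbation Analysis (IPA).

A target that the current trajectory never senses contributes nothing to the gradient. To overcome this *event excitation* problem, Khazaeni and Cassandras [4] introduced a potential field through which each target pulls on the agents in proportion to its uncertainty. The field is adopted for persistent monitoring in [1], which states that all events then become excited, and the journal version [2] also treats event excitation. The method promises only a local optimum. It is therefore natural to ask how good its local optima are, and whether a better field would improve them.

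Earlier work suggests either answer. Potential fields used in robot navigation often have unwanted minima [5], but carefully designed ones do not [6]. In combinatorial optimization, running local search on a modified objective can improve its worst-case guarantee [7]. In persistent monitoring, poor local optima have been observed numerically for threshold policies on graphs and addressed through initialization [8]. We know of no lower bound that applies to a whole class of excitation fields.

We prove three results for one agent, which suffices to rule out a guarantee for the general problem.

1. On a numerical example of [1], the field of [1] has a strict local minimizer that senses no target (Proposition 1).
2. Suppose a field has size at most $W$ and attracts with slope at least $1/W$. It may otherwise be tailored to the instance and the horizon. On a fixed instance with unit target spacing and sensing range $r\le c^2/(MW^3)$, it has, for all large $T$, a local minimizer that ignores $M-3$ targets and costs at least $T/(65M)$ times the optimum (Theorem 1). Here $c$ is an absolute constant. No feasible trajectory costs more than three times as much as this minimizer.
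3. Suppose a nonnegative Lipschitz field is time-invariant and, like that of [1], does not use the inflow rates or initial uncertainties. No size bound or attraction is required. For four or more isolated targets and suitable data, it has exponentially many local minimizers in $T$, one for each visiting sequence that ends at the last target (Theorem 2).

The two theorems do not rely on a badly placed minimum of the field. In both, the agent is on its way to a neglected target but has many other visits to complete first. Shortening a visit leaves uncertainty behind, and lengthening one delays the arrival. Dropping the visits would be far better, but no small perturbation does so.

Section II states the model. Section III examines the field of [1]. Section IV treats fields of bounded size, Section V treats fields that do not know the rates, and Section VI concludes.

## II. Persistent Monitoring Problem Formulation

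We use the model of [1] with one agent. Targets lie at $0<x_1<\dots<x_M<L$. The set $\mathcal S$ of feasible trajectories consists of the 1-Lipschitz maps $s:[0,T]\to[0,L]$ with $s(0)=s_0$. It is compact in the uniform norm. The sensing function of target $i$ is
$$p_i(x)=\max\{1-|x-x_i|/r,\,0\}.$$
Its uncertainty obeys $\dot R_i=A_i-B_ip_i(s)$, where $B_i>A_i>0$, except that $R_i$ is held at zero when it would become negative. The cost is
$$J(s)=\frac1T\int_0^T\sum_iR_i(t)\,dt .$$

Put $X_i(t)=\int_0^t(A_i-B_ip_i(s))$. For $u\le t$, the standard reflection formula reads
$$R_i(t)=\max\Big\{R_i(u)+X_i(t)-X_i(u),\ \max_{u\le v\le t}[X_i(t)-X_i(v)]\Big\}.\tag{1}$$
We call the excess of $R_i(t)$ over the first entry the *wasted service* on $[u,t]$. For two trajectories $s,s'$, (1) gives
$$|R_i(t)-R_i'(t)|\le|R_i(u)-R_i'(u)|+B_i\int_u^t|p_i(s)-p_i(s')|.\tag{2}$$

A *field* is a family of Lipschitz functions $\phi_i:[0,L]\to[0,\infty)$. It has *size at most* $W$ if every $\phi_i$ is $W$-Lipschitz and bounded by $W-1$. For $\gamma\in(0,1]$ and $\beta\ge0$, the augmented cost is
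$$F(s)=\int_0^T\sum_iR_i(t)\,w_i(t,s(t))\,dt,\qquad w_i(t,x)=1+\gamma e^{-\beta t}\phi_i(x).\tag{3}$$
Thus $1\le w_i\le W$, and $F$ is continuous by (2). The objective of [1, Sec. IV] is $F/T$ with $\gamma=1$ and
$$\phi_i(x)=\int_{x_1}^{x_M}\frac{|x-v|}{\max\{|v-x_i|,r\}}\,dv.\tag{4}$$
The case $\beta=0$ describes a weight $\gamma$ that is reduced between iterations and is constant along each trajectory.

We call a nonempty closed set $K\subsetneq\mathcal S$ a *trap* if every minimizer of $F$ over $K$ is an interior point of $K$ relative to $\mathcal S$. The next lemma shows that adding switching points does not remove a trap.

**Lemma 1:** Let $K$ be a trap.

(i) $K$ contains a local minimizer of $F$ over $\mathcal S$.

(ii) $K$ contains a nonempty open set that no continuous path with nonincreasing $F$ can leave.

(iii) For every sufficiently large $\Gamma$, the problem parameterized by $\Gamma$ switching points and dwell times has a local minimizer whose trajectory lies in $K$.

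**Proof.** Part (i) is immediate. The set $U=\{s\in K:F(s)<\min_{\partial K}F\}$ is nonempty and open. A path leaving $K$ must meet $\partial K$, which proves (ii).

Trajectories that alternately move at full speed and dwell are dense in $\mathcal S$, so for all large $\Gamma$ some parameter in $[0,L]^\Gamma\times[0,T]^\Gamma$ gives a trajectory in $U$. Trajectories depend continuously on the parameters. Minimize $F$ over the compact set of parameters whose trajectory lies in $K$. The resulting trajectory lies in the open set $U$, which proves (iii). ∎

## III. A Local Minimum with No Events

We begin with the field (4) and the following data from [1, Sec. VI]: targets at $5,7,15$, with $r=2$, $A_i=1$ and $B_i=5$. No target can be sensed from $[9,13]$.

**Proposition 1:** Let the initial uncertainties be equal and let $s_0\in(9,13)$. There is a point $x^*\in(9,13)$ such that, for all $T,\gamma,\beta$, moving toward $x^*$ at full speed and stopping there is a strict local minimizer of $F$.

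**Proof.** Let $\Sigma=\phi_1+\phi_2+\phi_3$. Differentiating (4) gives, on $[9,13]$,
$$\Sigma'(x)=2+2\ln\frac{(x-5)(x-7)}{4(15-x)}.$$
This increases strictly from $2-2\ln3<0$ to $2+2\ln 6>0$. Let $x^*\approx9.11$ be its zero. On trajectories confined to $[9,13]$,
$$F(s)=\text{const}+\gamma\int_0^T(R_1(0)+t)\,e^{-\beta t}\,\Sigma(s(t))\,dt .$$
At each time $t$, the stated trajectory occupies the unique minimizer of $\Sigma$ over the reachable set $[s_0-t,s_0+t]\cap[9,13]$. It is therefore the unique minimizer among confined trajectories, and these include a neighborhood of it. ∎

Finite gradient steps may jump out of this region, so the proposition does not contradict the simulations of [1]. It does show that excitation is not guaranteed. One might attribute the failure to the convexity of (4), but the next section shows that reshaping the field is not enough.

## IV. Fields of Bounded Size

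Let $c>0$ be a small absolute constant, to be fixed in the proofs. Take $M\ge4$, $W\ge2$ and $0<r\le c^2/(MW^3)$. Set
$$\varepsilon=c/W,\qquad \ell=1+r,\qquad \rho=r/\ell,$$
so that
$$\varepsilon W=c,\qquad MrW^2\le c\,\varepsilon.\tag{5}$$

**The instance.** Let $x_i=i$, $L=M+1$ and $s_0=3/2$. The rates are
$$(A_3,B_3)=(\varepsilon,\tfrac32\varepsilon),\qquad (A_i,B_i)=(\rho,1)\quad(i\ne3).$$
Let $q=\int_0^{1/2}(\rho-p_1(1+x))_+\,dx\le r/2$. Set $R_1(0)=q+r$, $R_2(0)=q$, and $R_i(0)=0$ for $i\ge3$. None of these data depend on $T$.

**Assumption 1:** The field has size at most $W$, and
$$\operatorname{sgn}(x-3)\,\phi_3'(x)\ge1/W\quad\text{for almost every }x\text{ with }r\le|x-3|\le1.$$

Only target 3 is required to attract the agent. For $M=5$, the field (4) has size $O(\log(1/r))$, and by symmetry its outward slope in this region is at least 2. It therefore satisfies Assumption 1 and (5), with $W=O(\log(1/r))$, for all small $r$. The fields $|x-x_i|$ and $\ln(1+|x-x_i|)$ satisfy Assumption 1 with $W=M+1$.

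Throughout this section $\beta\ge0$ is fixed, Assumption 1 holds, and $T$ is sufficiently large in terms of $M,W,r,\beta$. The letter $C$ denotes absolute constants that do not depend on $c$.

**The reference trajectory.** Let $n$ be the largest even integer with $2n\ell\le T$, and put $\tau=n\ell$. Then $2\tau\le T\le2\tau+5$. For $1\le k\le n$, let $i_k=1$ if $k$ is odd and $i_k=2$ if $k$ is even. Let $i_{n+1}=3$ and $m_k=(k-\frac12)\ell$.

The trajectory $s^\dagger$ moves to target 1 during $[0,\frac12]$. For $1\le k\le n$, its $k$-th *leg* moves from target $i_k$ to target $i_{k+1}$ during $[k\ell-\frac12,k\ell+\frac12]$. It is stationary at all other times. Thus it shuttles between targets 1 and 2, dwelling for a time $r$ centered at each $m_k$, and then remains at target 3.

Each of the first $n$ visits supplies service $2r=2\rho\ell$. Applying (1) inductively on $[(k-1)\ell,k\ell]$ shows that $R_{i_k}$ goes from $q+r$ to $q$ on this interval and that no service is wasted. In particular, $R_1,R_2\le3r$ on $[0,\tau+1]$.

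With $\eta=r/(100nW)$, define
$$K=\{s\in\mathcal S:\ |s-s^\dagger|\le\eta\text{ on }[0,\tau+1],\ \ |s-3|\le\tfrac12\text{ on }[\tau+1,T]\}.$$
No $s\in K$ senses target 3 before time $\tau$. Hence $R_3=\varepsilon t$ on $[0,\tau]$, and $R_3\ge\varepsilon t-\frac32\varepsilon(t-\tau)$ afterwards. For $t\in[\tau-1,T]$ we therefore have
$$\varepsilon\tau/3\le R_3(t)\le3\varepsilon\tau,\qquad R_i(t)\le3r\tau\quad(i\ne3).\tag{6}$$

Given $s\in K$ and $1\le k\le n$, the intermediate value theorem provides a time $t_k=k\ell+d_k$ with $|d_k|\le\eta$ and $s(t_k)=s^\dagger(k\ell)$. Set $t_0=d_0=0$. Let $\hat s$ be obtained from $s^\dagger$ by delaying leg $k$ by $d_k$ for each $k$. Then $|s-\hat s|\le2\eta$ on $[0,\tau+1]$.

Call $s$ *settled* if $s=\hat s$ on $[t_n,3\tau/2]$ and $|s-3|\le r$ on $[3\tau/2,T]$. We first reduce to such trajectories by moving the agent closer to a target, in the spirit of the replacement arguments of [1], [9].

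**Lemma 2:** Every minimizer of $F$ over $K$ is settled.

**Proof.** For $t\ge t_n$, put
$$\zeta(t)=(t_n+\tfrac12-t)_++\min\{r,(t-\tfrac32\tau)_+\}.$$
Let $\tilde s=s$ before $t_n$. After $t_n$, let $\tilde s(t)$ be the projection of $s(t)$ onto $[3-\zeta(t),3+\zeta(t)]$. Since $\zeta$ is 1-Lipschitz, $\tilde s$ is feasible. It lies in $K$ and is settled.

Only $R_3$ is affected by the change, and by (6) it stays positive. Thus
$$R_3(t)-\tilde R_3(t)=\tfrac32\varepsilon\int_{t_n}^t(p_3(\tilde s)-p_3(s))\ge0 .$$
Using $w_3\ge1$ and exchanging the order of integration, we obtain
$$F(s)-F(\tilde s)\ge\int_{t_n}^T[\Psi_t(s(t))-\Psi_t(\tilde s(t))]\,dt,$$
where
$$\Psi_t(x)=\sum_i\tilde R_i(t)w_i(t,x)-\tfrac32\varepsilon(T-t)p_3(x).$$
We bound the slope of $\Psi_t$ in the direction away from 3, using (5) and (6).

*Case 1:* $r<|x-3|<1$. The slope is at least
$$\gamma e^{-\beta t}\Big(\frac{\varepsilon\tau}{3W}-3MrW\tau\Big)>0 .$$

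*Case 2:* $0<|x-3|<r$ and $t\le\frac32\tau+r$. The slope is at least $\varepsilon\tau/(2r)-6\varepsilon W\tau>0$.

The projection moves the agent only through points covered by these cases. Hence $F(\tilde s)<F(s)$ unless $\tilde s=s$. ∎

For a settled $s$, let $s^\circ\in K$ equal $s^\dagger$ on $[0,\tau+1]$ and $s$ afterwards. Denote its uncertainties by $R_i^\circ$. For $1\le k\le n$, we measure the deviation during the $k$-th visit by three quantities:

- $e_k=\int_{t_{k-1}}^{t_k}[p_{i_k}(\hat s)-p_{i_k}(s)]\,dt$ is the service lost through imperfect positioning. The integrand is nonnegative, because the speed limit keeps $s$ at least as far from the target as $\hat s$.
- $y_k\ge0$ is the service that $s$ wastes at target $i_k$ on $[t_{k-1},t_k]$.
- $z_k=R_{i_k}(t_k)-R^\circ_{i_k}(t_k)$ is the additional uncertainty left behind.

Put $z_0=z_{-1}=0$ and
$$V_k=\sum_{j\le k}(e_j+y_j),\qquad V=V_n,\qquad Z=\sum_{k=1}^{n-2}|z_k|+n(|z_{n-1}|+|z_n|).$$
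The next lemma says that lost service must reappear either as delay or as uncertainty left behind.

**Lemma 3:** For $1\le k\le n$,
$$\int_{t_{k-1}}^{t_k}|s-\hat s|\le3e_k,\tag{7}$$
$$d_k-d_{k-1}-e_k=z_{k-2}-z_k+y_k,\tag{8}$$
$$d_k=V_k-z_k-z_{k-1},\qquad z_k\ge-2rV.\tag{9}$$
In particular, $\sum_k|d_k|\le nV+2Z$ and $n|d_n-V|\le Z$.

**Proof.** While $\hat s$ is within $r/2$ of the target, the integrand of $e_k$ equals $|s-\hat s|/r$. These times contribute at most $re_k$ to (7). During the approach, $\hat s$ moves at full speed, so the lag $|s-\hat s|$ is nondecreasing. Before the last $r/2$ time units of the approach, the lag is therefore at most its mean over those units, which is at most $2e_k$. The departure is symmetric. Each lasts $1/2$, and (7) follows.

At time $t_{k-1}$ we have $R_{i_k}-R_{i_k}^\circ=z_{k-2}$. On $[t_{k-1},t_k]$, the trajectory $s$ supplies service $2r+d_k-d_{k-1}-e_k$ and wastes $y_k$, while $s^\circ$ supplies $2r$ and wastes none. This gives (8). Summing (8) gives the identity in (9).

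Finally, $s(t_k)$ is at distance $1/2$ from target $i_k$. The speed limit and the second entry of (1) give $R_{i_k}(t_k)\ge q$. Since $R^\circ_{i_k}(t_k)=q+\rho d_k$, we obtain $z_k\ge-\rho d_k$. Therefore $d^*=\max_{0\le k\le n}d_k\ge 0$ satisfies $d^*\le V+2\rho d^*$. Hence $d^*\le2V$ and $z_k\ge-2rV$. ∎

We now show that both kinds of deviation increase the augmented cost, whatever the shape of the field.

**Lemma 4:** If $s$ is settled, then
$$F(s)-F(s^\circ)\ge Z/2+\varepsilon nV/4.$$

**Proof.** Write
$$F(s)-F(s^\circ)=\sum_{i=1}^3\int_0^T(R_i-R_i^\circ)\,w_i(t,s)\,dt+\sum_{i=1}^M\int_0^{\tau+1}R_i^\circ\,[w_i(t,s)-w_i(t,s^\dagger)]\,dt.$$
Let $\Delta_1$ collect the terms with $i\le2$ in both sums. Let $\Delta_2$ be the term $i=3$ of the first sum, and let $\Delta_3$ collect the terms with $i\ge3$ of the second.

*Step 1: targets 1 and 2.* Both trajectories make their $k$-th visit within $I_k=[m_k-2r,m_k+2r]$. For $k\le n-2$, the difference $R_{i_k}-R^\circ_{i_k}$ equals $z_k$ between $I_k$ and $I_{k+2}$, an interval of length at least 1. For $k=n-1,n$, it equals $z_k$ from the end of $I_k$ until $T$, an interval of length at least $n$. It vanishes before the first visit. By (9),
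$$z_kw_i\ge|z_k|-2(W+1)rV .$$
Hence the times outside the visits contribute at least $Z-CrWnV$ to the first sum.

On $I_k$, (2) gives
$$|R_{i_k}-R^\circ_{i_k}|\le|z_{k-2}|+e_k+|d_{k-1}|+|d_k|.$$
Since $|I_k|=4r$, the visits contribute at least $-CrW(nV+Z)$.

In the second sum, $R_1^\circ,R_2^\circ\le3r$, and (7) gives $\int_0^{\tau+1}|s-s^\dagger|\le3V+\sum_k|d_k|$. Altogether,
$$\Delta_1\ge Z-CrW(nV+Z).\tag{10}$$

*Step 2: the arrival at target 3.* The difference $R_3-R_3^\circ$ vanishes before $\tau$, is at most $\frac32\varepsilon|d_n|$ in absolute value, and equals $\frac32\varepsilon d_n$ after $\tau+1$. With $\Lambda=\int_{\tau+1}^Tw_3(t,s)\,dt$, we get
$$\Delta_2\ge\tfrac32\varepsilon\Lambda\,d_n-C\varepsilon W(V+Z).\tag{11}$$

*Step 3: the pull of the neglected targets.* Define
$$f(t,x)=t\sum_{i\ge3}A_iw_i(t,x).$$
For $i\ge3$ we have $R_i^\circ=A_it$ on $[0,\tau+1]$, apart from an error of at most $\frac32\varepsilon$ in $R_3^\circ$ on $[\tau,\tau+1]$. On that interval $|s-s^\dagger|\le|d_n|$. Thus
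$$\Delta_3\ge\int_0^{\tau+1}[f(t,s)-f(t,s^\dagger)]\,dt-C\varepsilon W(V+Z).\tag{12}$$

We have $\sum_{i\ge3}A_i\le2\varepsilon$ and $\partial_t(tw_i)=1+\gamma\phi_ie^{-\beta t}(1-\beta t)$. Hence $|\partial_tf|\le2\varepsilon W$, the function $\partial_tf$ is $2\varepsilon W$-Lipschitz in $x$, and
$$\partial_tf\ge-2\varepsilon W(\beta t-1)_+e^{-\beta t}.$$
Let $-\nu$ be the integral of the right side over $[0,\infty)$. The number $\nu$ is finite and independent of $T$, and it is zero if $\beta=0$.

Put $f_k=f(m_k,x_{i_k})$ for $1\le k\le n+1$. Then
$$0\le f_k\le3\varepsilon Wn,\qquad |f_{k+2}-f_k|\le C\varepsilon W\quad(k\le n-2).\tag{13}$$

We first compare $\hat s$ with $s^\dagger$. Let $\sigma_k$ be the restriction of $s^\dagger$ to $[m_k,m_{k+1}]$, extended by constants. For $|d|\le\eta$, the substitution $u=t-d$ gives
$$\frac{\partial}{\partial d}\int_{m_k}^{m_{k+1}}f(t,\sigma_k(t-d))\,dt=f_k-f_{k+1}+\int_{m_k}^{m_{k+1}}(\partial_tf)(t,\sigma_k(t-d))\,dt.$$
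By the mean value theorem, delaying leg $k$ contributes $d_k(f_k-f_{k+1}+b_k)$, where $|b_k|\le C\varepsilon W$ and $\sum_k(-b_k)_+\le\nu$. By (9) and $0\le V_k\le V$, we have $\sum_k b_kd_k\ge-\nu V-C\varepsilon WZ$. Summation by parts now yields
$$\int_0^{\tau+1}[f(t,\hat s)-f(t,s^\dagger)]\,dt\ge\sum_{k=1}^nf_k(d_k-d_{k-1})-f_{n+1}d_n-\nu V-C\varepsilon WZ.\tag{14}$$

We next compare $s$ with $\hat s$ on $[t_{k-1},t_k]$. By (7), replacing $f(t,\cdot)$ with $f(m_k,\cdot)$ changes the difference of the two integrals by at most $C\varepsilon We_k$. Set
$$\chi(x)=f(m_k,x)-f_k\,p_{i_k}(x).$$
Since $w_i\ge1$, the function $f(m_k,\cdot)$ is $Wf_k$-Lipschitz. Since $Wr\le1$, it follows that $\chi\ge0$ everywhere and that $\chi(x)\le2f_k|x-x_{i_k}|/r$ within the sensing range. In particular, $\chi$ vanishes while $\hat s$ dwells.

Let $\mu\le\eta$ be the least distance from $s$ to target $i_k$ on this interval. Then $s$ covers both the approach and the departure of $\hat s$, except possibly the parts within $\mu$ of the target. Therefore
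$$\int\chi(s)\,dt\ge\int\chi(s)|\dot s|\,dt\ge\int\chi(\hat s)\,dt-2f_k\mu^2/r.$$
The dwell of $\hat s$ lasts at least $r/2$, so $e_k\ge\mu/2$. By (13) and the choice of $\eta$, the last term is at most $4f_k\eta e_k/r\le\varepsilon e_k$ in magnitude. Adding back $f_kp_{i_k}$ gives
$$\int_{t_{k-1}}^{t_k}[f(t,s)-f(t,\hat s)]\,dt\ge-f_ke_k-C\varepsilon We_k.\tag{15}$$
On $[t_n,\tau+1]$ we have $s=\hat s$.

The large terms in (14) and (15) telescope. Indeed, by (8), $y_k\ge0$ and (13),
$$\sum_{k=1}^nf_k(d_k-d_{k-1}-e_k)\ge\sum_{k=1}^{n-2}(f_{k+2}-f_k)z_k-f_{n-1}z_{n-1}-f_nz_n\ge-C\varepsilon WZ.$$
Combining this with (12), (14) and (15), we obtain
$$\Delta_3\ge-f_{n+1}d_n-\nu V-C\varepsilon W(V+Z).\tag{16}$$

*Step 4: the price of delay.* The total coefficient of $d_n$ in (11) and (16) is $P=\frac32\varepsilon\Lambda-f_{n+1}$. Let $\bar w=\lim_{t\to\infty}w_3(t,3)\in[1,W]$. Since $s$ is settled,
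$$\Lambda\ge(\tau-1)(\bar w-Wr),\qquad f_{n+1}\le(\tau+1)\big(\varepsilon(\bar w+o(1))+MrW\big),$$
where $o(1)\to0$ as $T\to\infty$, uniformly in the field and in $\gamma$. By (5),
$$\frac{P}{\varepsilon\tau}\ge\frac{\bar w}2-\frac32Wr-\frac{MrW}{\varepsilon}-o(1)\ge\frac13 .$$
Also $P\le C\varepsilon Wn$. Since $n|d_n-V|\le Z$, it follows that $Pd_n\ge\varepsilon nV/3-C\varepsilon WZ$.

Adding (10), (11) and (16), and using (5), we find
$$F(s)-F(s^\circ)\ge(1-Cc)Z+\big[(\tfrac13-Cc)\varepsilon n-\nu-Cc\big]V.$$
Choosing first $c$ small and then $T$ large proves the lemma. ∎

**Theorem 1:** There is an absolute constant $c>0$ with the following property. Let $M\ge4$, $W\ge2$, $0<r\le c^2/(MW^3)$ and $\beta\ge0$, and consider the instance above. For all sufficiently large $T$, the set $K$ is a trap for every field satisfying Assumption 1 and every $\gamma\in(0,1]$. No $s\in K$ senses any of the targets $4,\dots,M$, and
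$$\min_{K}J\ge\frac{\varepsilon T}5,\qquad \min_{\mathcal S}J\le13M\varepsilon,\qquad\max_{\mathcal S}J\le\frac{3\varepsilon T}5 .$$

**Proof.** Let $s$ minimize $F$ over $K$. It is settled by Lemma 2, and Lemma 4 forces $V=Z=0$. By Lemma 3, all $d_k$ vanish and $s=\hat s$ on $[0,t_n]$. Thus $s=s^\dagger$ on $[0,3\tau/2]$, and $|s-3|\le r<\frac12$ afterwards. So $s$ is interior to $K$.

Every trajectory in $K$ stays at or below $7/2$ and senses no target beyond the third. By (6), its cost is at least
$$\frac1T\Big(\frac{\varepsilon\tau^2}2+\frac{\varepsilon\tau^2}3\Big)\ge\frac{\varepsilon T}5 .$$
On the other hand, every feasible trajectory has $J\le2r+(\varepsilon+Mr)T/2\le3\varepsilon T/5$.

To bound the optimum, repeat a tour of period $12M$. The tour sweeps all targets and returns to $s_0$, which takes less than $2M$ units of travel time. It dwells for $8M$ at target 3 and for $12M\rho$ at each other target. The latter dwell times total at most $2M$, and any remaining time is spent idle. Each target receives service at least $12MA_i$ per period, so (1) gives $R_i\le R_i(0)+12MA_i$. Hence $J\le2r+12M(\varepsilon+Mr)\le13M\varepsilon$. ∎

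The trapped trajectory empties targets 1 and 2 on every visit, so IPA observes a number of events proportional to $T$. The field may be chosen with full knowledge of the instance and of $T$.

Suppose the slope condition of Assumption 1 holds on all of $0<|x-3|\le1$, as it does for $\phi_i=|x-x_i|$. Then Case 1 of Lemma 2 also applies inside the sensing range, and the second term of $\zeta$ can be dropped. The single trajectory $s^\dagger$ is then a strict local minimizer for all $\gamma\in(0,1]$ at once, so it remains one under every schedule for reducing the weight of the field.

## V. Fields That Do Not Know the Rates

Theorem 1 leaves room for fields that are very large or do not attract. We now allow these, and require only that the field be time-invariant and fixed before the inflow rates and initial uncertainties. Not needing the rates $A_i$ is the robustness property emphasized in [1].

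Let $\beta=0$ and $M\ge4$. Suppose the intervals $E_i=[x_i-r,x_i+r]$ are disjoint and $s_0$ lies strictly between $E_1$ and $E_2$. Fix arbitrary $B_i>0$, $T\ge6L$ and $W\ge2$. All fields in this section have size at most $W$. This is no restriction, since $W$ is now unrelated to the geometry. We consider the data
$$A_i=a\ \text{ for all }i,\qquad R_M(0)=aH,\qquad R_i(0)=0\ \text{ for }i<M,\tag{17}$$
with $H$ large and $a$ small.

Let $g>0$ be the least of the distances between different $E_i$ and the distances from $s_0$ to the $E_i$. An *itinerary* is a unit-speed path $\sigma:[0,\tau]\to[0,L]$ with $\tau<T$ such that:

- it starts at $s_0$;
- it reverses direction only at an instant when it reaches some $E_i$ from outside;
- it ends when it first reaches $E_M$.

An itinerary is determined by its visiting sequence. Its legs have length at least $g$, so there are finitely many itineraries. Define the tubes
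$$K_\sigma=\{s\in\mathcal S:|s-\sigma|\le\eta\text{ on }[0,\tau]\}.$$

We find a cost barrier around each itinerary in the limit $a\to0$ and transfer it to small $a$. This way of producing local minimizers is due to Kohn and Sternberg [10]. The estimates it needs are proved directly below.

Let $\alpha_i^s(t)$ be the time since $s$ was last in $E_i$, or $t$ if it has not yet been there. Let $\tau_s$ be the first time at which $s\in E_M$, or $T$ if there is none. Set
$$D(s)=\int_0^{\tau_s}w_M(s)\,dt,\qquad G(s)=\int_0^T\sum_i\alpha_i^s\,w_i(s)\,dt,\qquad F_0=HD+G.$$
Since $R_i$ grows at rate $a$ outside $E_i$,
$$F(s)/a\ge F_0(s).\tag{18}$$

**Lemma 5:** For all $H,\delta>0$ there is $a_0>0$, independent of the field and of $\gamma$, with the following property. If $a\le a_0$, every $s\in\mathcal S$ has a companion $s^\delta\in\mathcal S$ with $\|s^\delta-s\|\le\delta$ and $F(s^\delta)/a\le F_0(s)+\delta$.

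**Proof.** Take $0<h<\min\{r,g\}$. Let $\psi$ interpolate linearly between the values $\psi(s_0)=s_0$ and $\psi(x_i\pm r)=x_i\pm(r-h)$, with slope 1 beyond the extreme nodes. It maps $[0,L]$ into itself, moves points by at most $h$, and is $\lambda$-Lipschitz with $\lambda=1+2h/g$. Hence $s^\delta(t)=\psi(s(t/\lambda))$ is feasible and lies within $h+(\lambda-1)T$ of $s$.

Suppose $s(u)\in E_i$ and $\lambda u\le T$. Then $u\ge g$, and $p_i(s^\delta)\ge h/(2r)$ on $[\lambda u-h/2,\lambda u]$. Since $R_i\le a(H+T)$ always, this visit gives $R_i(\lambda u)=0$ once $a$ is small enough. Consequently, along $s^\delta$,
$$R_i(\lambda u)/a\le\lambda\big(\alpha_i^s(u)+H\,\mathbf 1\{i=M,\ u<\tau_s\}\big)\qquad(0\le u\le T/\lambda).$$
Also $w_i(\psi(x))\le(1+Wh)w_i(x)$. Therefore $F(s^\delta)/a\le\lambda^2(1+Wh)F_0(s)$. As $F_0\le MWT(H+T)$, it suffices to choose $h$ small and then $a_0$ small. ∎

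**Lemma 6:** There is $H_0=H_0(M,W,T)$ such that the following holds for every $H\ge H_0$ and all sufficiently small $\eta$, uniformly in the field and in $\gamma$. If $\sigma$ is an itinerary and $\max_{[0,\tau]}|s-\sigma|=\eta$, then some $s'\in\mathcal S$ equal to $\sigma$ on $[0,\tau]$ satisfies $F_0(s')\le F_0(s)-\eta$.

**Proof.** Take $\eta<\min\{1,g/4,T-\tau\}$. Let $s'$ follow $\sigma$, move linearly to $s(\tau)$ during $[\tau,\tau+\eta]$, and equal $s(t-\eta)$ afterwards. Then $|s'(t+\eta)-s(t)|\le2\eta$ for $t\le T-\eta$.

If $s(u)\in E_i$ and $u\le T-\eta$, then $s'$ is in $E_i$ at some time within $\eta$ of $u$. For $u\ge\tau$ this is immediate. For $u<\tau$, the point $\sigma(u)$ is within $\eta$ of $E_i$. Since $\sigma$ moves through gaps at unit speed without turning, and starts at least $g$ away from $E_i$, it is in $E_i$ at some time within $\eta$ of $u$.

It follows that $\tau_s\ge\tau-\eta$ and
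$$\alpha_i^{s'}(t+\eta)\le\alpha_i^s(t)+2\eta\qquad(t\le T-\eta).\tag{19}$$
Integrating, we obtain a constant $C_1=C_1(M,W,T)$ with
$$G(s)-G(s')\ge-C_1\eta,\qquad D(s)-D(s')\ge(\tau_s-\tau)_+-W(T+1)\eta.\tag{20}$$
Set $H_0=C_1+1$. There are three cases.

*Case 1: $s$ misses a reversal.* That is, $\sigma$ reverses at $E_i$ at some time $t_0$, and $s$ avoids $E_i$ throughout $[t_0-g/2,t_0+g/2]$. For $t\in[t_0,t_0+g/2]$,
$$\alpha_i^s(t)\ge t-t_0+g/2,\qquad \alpha_i^{s'}(t+\eta)\le t-t_0+\eta.$$
Thus (19) improves by $g/2$ on an interval of length $g/2$. Since $w_i\ge1$,
$$F_0(s)-F_0(s')\ge g^2/4-(C_1+HW(T+1))\eta,$$
which exceeds $\eta$ for small $\eta$.

*Case 2: $s$ never reaches $E_M$.* By (20), the same bound holds with $H(T-\tau)$ in place of $g^2/4$.

*Case 3: $s$ misses no reversal and reaches $E_M$.* Then $s$ passes through the endpoints of the legs of $\sigma$ in order, and reaches the last at time $\tau_s$.

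Fix $t\le\tau$. Between the times at which $s$ passes the endpoints of the leg containing $t$, there is a time $u$ with $s(u)=\sigma(t)$. The speed limit gives $u\ge t$ and $\tau_s-u\ge\tau-t$. Hence
$$|s(t)-\sigma(t)|\le u-t\le\tau_s-\tau .$$
Maximizing over $t$ shows that $\tau_s-\tau\ge\eta$. Moreover, $w_M\ge1$ and $s$ covers every leg, so
$$\int_0^{\tau_s}(w_M(s)-1)\,dt\ge\int_0^{\tau_s}(w_M(s)-1)|\dot s|\,dt\ge\int_0^\tau(w_M(\sigma)-1)\,dt.$$
Thus $D(s)-D(s')\ge\tau_s-\tau\ge\eta$, and $F_0(s)-F_0(s')\ge(H-C_1)\eta\ge\eta$.

Since there are finitely many itineraries, one bound on $\eta$ serves for all of them. ∎

**Theorem 2:** Fix the geometry, $B_i$, $T$ and $W$ as in this section, with $\beta=0$. For every sufficiently large $H$ there are $\eta,a_0>0$ such that the following hold for the data (17) with $0<a\le a_0$, every field of size at most $W$, and every $\gamma\in(0,1]$.

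(i) The tubes $K_\sigma$, one for each itinerary, are pairwise disjoint traps.

(ii) There are at least $2^{\lfloor T/(2L)\rfloor-1}$ of them.

(iii) On one of them, every trajectory has $J\ge\frac{T}{4L}\min_{\mathcal S}J$.

**Proof.** Take $H\ge\max\{H_0,2MT+1\}$, choose $\eta$ as in Lemma 6, and apply Lemma 5 with $\delta=\eta/2$. If $\max_{[0,\tau]}|s-\sigma|=\eta$, then $(s')^\delta\in K_\sigma$, and (18) gives
$$F((s')^\delta)/a\le F_0(s)-\eta/2\le F(s)/a-\eta/2.\tag{21}$$
So no boundary point minimizes $F$ over $K_\sigma$. No itinerary is a proper initial segment of another, so the tubes are disjoint for small $\eta$. This proves (i).

For (ii), let the agent go to $E_1$, make $\lfloor T/(2L)\rfloor-1$ round trips, each to either $E_2$ or $E_3$, and then go to $E_M$. Each choice gives a different itinerary.

For (iii), take the longest itinerary that shuttles between $E_1$ and $E_2$ and then goes to $E_M$. It has $\tau\ge T-2L$. Every $s$ in its tube therefore has $\tau_s\ge T-3L\ge T/2$, so $J(s)\ge aH/2$.

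In comparison, going directly to $x_M$ and then sweeping between $x_1$ and $x_M$ gives $\tau_s\le L$ and $\alpha_i^s\le2L$. Lemma 5 applied to the zero field yields
$$\min_{\mathcal S}J\le a(HL+2MLT+\delta)/T\le2aHL/T.$$
This proves (iii). ∎

Linearity of the field in the uncertainties is not essential here. Replace $\phi_i(x)$ by a continuous function $\phi_i(R,x)$ such that $\phi_i(0,\cdot)$ is a field of size at most $W$. Since $R_i\le a(H+T)$, the quantity $F/a$ differs from its value for $\phi_i(0,\cdot)$ by an amount that tends to zero with $a$, uniformly on $\mathcal S$. The margin in (21) does not depend on $a$. Theorem 2 therefore still holds, with $a_0$ depending on the field.

## VI. Conclusion

We have shown that the excitation field of [1] does not guarantee that any target is sensed, and that two broad classes of replacements leave local minimizers that are worse than optimal by a factor linear in the horizon. For attracting fields of bounded size and a small sensing range, this happens on a fixed instance, where the worst local minimizer is within a factor 3 of the worst trajectory. For time-invariant fields that do not know the rates or initial uncertainties, suitable data make every itinerary a trap. In that case the visiting sequence has to be chosen by other means, such as the graph-based enumeration of [1, Sec. V] or an initialization procedure as in [8].

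These are worst-case statements. The traps we construct are narrow, and we do not claim that a random initialization finds them or that large gradient steps cannot leave them. In Theorem 2, the data depend on the horizon and on the size of the field. It remains open whether a field that knows the rates and violates the bounds of Section IV, or one whose decay rate $\beta$ is tuned to $T$, can keep the cost of all local minimizers bounded.
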